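# Minimax Linear Regression in High Dimensions and the Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with Gaussian covariates and adversarial labels in $[-1,1]$, when the number of rounds $T$ is proportional to the dimension $d$. The known minimax strategies for bounded labels require box constraints, which these covariates violate by a factor of order $\sqrt d$. We show that the minimax regret is $d\,v(T/d)+O(1)$, where $v$ is given by an explicit pair of differential equations. It is attained by a clipped ridge forecaster that starts with a scalar budget and spends it by a forward recursion. The function $v$ has a corner at the interpolation threshold and grows like $\ln\alpha-\ln\ln\alpha+\frac12-\ln2$. The additive accuracy also lets us measure the cost of not knowing $T$, which is $(1+o(1))\ln d$.

## 1 Introduction

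In each round of online linear regression, a learner sees a covariate $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then receives a label $y_t\in[-1,1]$. Its regret is
$$\mathcal R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$

Bartlett et al. [2015] found the minimax strategy for known covariates that satisfy certain *box constraints*. Malek and Bartlett [2018] showed that the same strategy can be run forward from a covariance budget $\Sigma$, without the future covariates or the horizon. Their guarantee also needs the box constraints, together with further conditions that tie the covariates to $\Sigma$.

Typical high-dimensional covariates violate the box constraints. We therefore ask: **when the covariates are random and high-dimensional, is there still a budget from which minimax play can be computed forward, and how much is it worth to be told that budget?** Figure 1 gives the protocol.

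> For $t=1,\dots,T$:
> - Nature draws $x_t\sim N(0,I/d)$, independently of the past, and shows it to both players.
> - The learner predicts $\hat y_t$.
> - The adversary, knowing everything so far, picks $y_t\in[-1,1]$.
>
> *Figure 1: Gaussian covariates, adversarial labels.*

Any known nonsingular covariance reduces to this case by a change of basis, and a label bound $B$ multiplies the regret by $B^2$. The value of the game is
$$V_{d,T}=\inf_S\sup_A\mathbb E\,\mathcal R_T(S,A),$$
where $S$ ranges over learner strategies and $A$ over possibly randomized adversaries. For $T\le d$ the comparator interpolates, so $V_{d,T}=T$: the learner predicts zero and the adversary tosses fair coins. From now on, fix $1<a<b$ and let $ad\le T\le bd$.

**Our contributions** We prove that $V_{d,T}=d\,v(T/d)+O(1)$ and give strategies for both players that are optimal up to this constant. The learner's strategy depends on the horizon only through a scalar budget. We then measure the value of knowing it, following the notion of horizon independence of Malek and Bartlett [2018].

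**Definition 1.** *The price of the horizon is*
$$\Delta_d=\inf_S\ \max_{ad\le T\le bd}\Big(\sup_A\mathbb E\,\mathcal R_T(S,A)-V_{d,T}\Big),$$
*where the same strategy $S$ is used for every $T$.*

We show that $\Delta_d=(1+o(1))\ln d$. Finally, we evaluate $v$ at both ends of its range and show that this game differs from the fixed-design game at leading order.

**Outline** Section 2 recalls the fixed-design strategy, and Section 3 defines the new forward algorithm. Section 4 proves its optimality, Section 5 treats the unknown horizon, and Section 6 makes the regret explicit. Longer calculations are in the appendix.

**Related Work** The ridge forecaster that we clip is due to Vovk [2001] and Azoury and Warmuth [2001]. Forster [1999] derived it, with clipping, from a last-step minimax problem. For a constant covariate, Takimoto and Warmuth [2000] obtained the value $\ln T-\ln\ln T+o(1)$. For general known covariates, Gaillard et al. [2019] proved the upper bound $d\ln(1+T/d)+d$ and the worst-case lower bound $d(\ln(T/d)-3-\ln\ln T)$. The latter is eventually negative when $T/d$ is bounded. Qian et al. [2024] recover the upper bound using design-dependent priors.

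Chen et al. [2026] show that fully adversarial covariates force linear regret when $d\ge2$, and that smooth random covariates do not; see also Chen and Yu [2026]. Games with random covariates and adversarial labels go back at least to Lazaric and Munos [2009]. These results give rates, and none determines the limit of $V_{d,T}/d$. Exact proportional limits are known for the risk of ridge regression with *stochastic* labels [Dobriban and Wager, 2018; Hastie et al., 2022]. We use the standard resolvent calculations of that literature, but know of no earlier limit of this kind for minimax regret against adversarial labels. Luo and Schapire [2014] study the cost of an unknown horizon for linear losses.

## 2 Budgets and Boxes

Let $s_t=\sum_{i\le t}y_ix_i$ and $\Pi_t=\sum_{i\le t}x_ix_i^\top$, and suppose that $\Pi_T$ is invertible. The fixed-design strategy is
$$\hat y_t=x_t^\top P_ts_{t-1},\qquad P_T=\Pi_T^{-1},\qquad P_{t-1}=P_t+P_tx_tx_t^\top P_t.\tag{MMS}$$
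With $\ell_t=x_t^\top P_tx_t$, Bartlett et al. [2015] show that for all labels,
$$\mathcal R_T=\sum_{t=1}^T\ell_ty_t^2,\qquad P_t^{-1}=\Pi_t+\sum_{i>t}\frac{\ell_i}{1+\ell_i}x_ix_i^\top.\tag{1}$$
The budget of Malek and Bartlett [2018] is $\Sigma=P_0^{-1}$. Its unspent part, $P_t^{-1}-\Pi_t$, acts as a regularizer and reaches zero in the last round.

Optimality is guaranteed under the box constraints $\sum_{i<t}|x_t^\top P_tx_i|\le1$, which keep the predictions in $[-1,1]$. For Gaussian covariates and $t=T$, this sum is the off-diagonal $\ell_1$ norm of a row of a uniformly random rank-$d$ projection of $\mathbb R^T$. It has order $\sqrt d$, so we need a recursion that accounts for clipping.

## 3 The Clipped Forward Algorithm

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Let $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise. For $U\sim N(0,w)$, define
$$p(w)=\Pr(|U|\le1),\qquad \chi(w)=\mathbb E(|U|-1)_+,\qquad\Psi(w)=\mathbb E\,\psi(U).$$
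Gaussian integration by parts gives $\Psi'=p$ and $\Psi(w)=wp(w)+\chi(w)$. The function $p$ is smooth, decreasing and Lipschitz on $[0,\infty)$. Hence, for all $w,w'\ge0$,
$$\chi(w)-C(w'-w)^2\ \le\ \Psi(w')-p(w)w'\ \le\ \chi(w).\tag{2}$$

We measure time by $\tau=t/d$. The recursion tracks the leverage $h$ of the current covariate and the variance $w$ of the unclipped prediction under optimal play. Write
$$\eta=1-h,\qquad \kappa=\frac{h^2}{1-\tau h^2}.$$
Given a budget $\sigma>0$, solve
$$\dot h=-\kappa\,\eta^2p(w),\qquad \dot w=\kappa\,(\eta^2+w),\qquad h(0)=\frac1{1+\sigma},\quad w(0)=0.\tag{3}$$
The *remaining budget* is $r=\eta\,(1/h-\tau)$, so $r(0)=\sigma$. With $q=w/\eta^2$, differentiation gives
$$\dot r=-\eta+\eta^2p(w),\qquad \dot q=\kappa\big(1+q-2\eta\,p(w)\,q\big).\tag{4}$$

Budgets and horizons correspond one to one.

**Lemma 1.** *The solution of (3) exists up to a finite first time $\alpha$ at which $r=0$, or equivalently $h(\alpha)=1/\alpha$. The map $\sigma\mapsto\alpha$ is a smooth bijection from $(0,\infty)$ to $(1,\infty)$ with positive derivative.*

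*Proof.* Put $\rho=1/h-\tau$. While $\rho\ge0$, we have $1-\tau h^2\ge\eta\ge\eta(0)$. Therefore
$$\dot\eta\le\eta,\qquad \dot\rho=\frac{\eta^2p(w)}{1-\tau h^2}-1\le-h,\qquad h\ge\frac1{1+\sigma+\tau}.$$
Also, $w$ grows at most exponentially. So the solution persists until $\rho$ crosses zero transversally, at a time $\alpha$ satisfying $\ln(1+\alpha/(1+\sigma))\le1+\sigma$. Since $\alpha=1/h(\alpha)\ge1+\sigma$ and $1-1/\alpha=\eta(\alpha)\le\sigma e^\alpha$, the time $\alpha$ tends to $\infty$ as $\sigma\to\infty$ and to $1$ as $\sigma\to0$.

Now take $\eta$ as the independent variable, starting from $\eta_0=\sigma/(1+\sigma)$:
$$\frac{dw}{d\eta}=\frac{\eta^2+w}{\eta^2p(w)},\qquad\frac{d\tau}{d\eta}=\frac{h^{-2}-\tau}{\eta^2p(w)}.\tag{5}$$
Both right sides are positive, so $\partial w/\partial\eta_0$ and $\partial\tau/\partial\eta_0$ start negative. The first solves a homogeneous linear equation and stays negative. The second solves a linear equation forced by a nonnegative multiple of the first, so it also stays negative. Thus $\partial\rho/\partial\eta_0>0$, while $\partial\rho/\partial\eta<0$. By the implicit function theorem, the terminal value $\eta=1-1/\alpha$ is smooth in $\eta_0$ with positive derivative. ∎

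Write $\sigma(\alpha)$ for the inverse map. Along the solution with this budget, define the smooth function
$$\boxed{\,v(\alpha)=\int_0^\alpha\big(h(\tau)+\chi(w(\tau))\big)\,d\tau\,}$$
The first term is the analogue of $\sum_t\ell_t$ in (1). The second is the expected amount by which the predictions overshoot the box.

With $r_t=r(t/d)$ and $Q_t=(\Pi_t+r_tI)^{-1}$, the algorithm predicts
$$m_t=\operatorname{clip}(u_t),\qquad u_t=x_t^\top Q_ts_{t-1}.\tag{FWD}$$
It needs only $\sigma$ and the data seen so far, and it solves one linear system per round.

## 4 Minimax Optimality

**Theorem 1.** *There is a constant $C=C(a,b)$ such that the following holds for all $d$ and $ad\le T\le bd$, with budget $\sigma(T/d)$.*

1. *Against every adversary, (FWD) has $\mathbb E\mathcal R_T\le d\,v(T/d)+C$.*
2. *Let $A_T$ be the adversary that draws $y_t\in\{-1,1\}$ with mean $m_t$. Against $A_T$, every learner, even one shown all the covariates in advance, has*
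$$\mathbb E\mathcal R_T\ge d\,v(T/d)-C+\sum_{t=1}^T\mathbb E(\hat y_t-m_t)^2.$$

*In particular, $|V_{d,T}-d\,v(T/d)|\le C$.*

We first solve a single round exactly. After averaging over the covariate, the past labels affect the value of that round only through one scalar. The concavity in (2) bounds this effect for every adversary, and we show that $A_T$ keeps the scalar near the point of equality.

Bounded $d$ can be absorbed into $C$, so assume that $d$ is large. Constants may depend on $a$ and $b$, but not on $d$, $t$, $T$ or the adversary. We write $Y=O_*(\varepsilon)$ if, for each fixed $k$, we have $\|Y\|_{L^k}\le C_k\varepsilon$ for all large $d$. The *past* in round $t$ is everything before $x_t$ is drawn.

Section 5 will also use the *zero schedule*, in which $r_{t-1}=r_t=0$ and $h=d/t$, for $ad<t\le bd$. Lemmas 2–4 cover both schedules. In both, $r_t=\eta(1/h-\tau)$ and $\eta$ is bounded away from zero.

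### 4.1 A Single Round

In round $t$, evaluate $h,\eta,\kappa,w,q$ at $\tau=t/d$, write $x=x_t$ and $s=s_{t-1}$, and set
$$G=(\Pi_{t-1}+r_tI)^{-1},\qquad\hat\eta=\frac1{1+x^\top Gx},\qquad\xi=x^\top Gs,\qquad q_t=\frac{s^\top G^2s}{d}.$$
Given the past, $\xi\sim N(0,q_t)$. Define
$$\Phi_t=\sum_{i\le t}(\hat y_i^2-2y_i\hat y_i)+s_t^\top Q_ts_t,$$
$$\Gamma_t=1-\hat\eta+\psi(\hat\eta\xi)-\hat\eta\xi^2+s^\top(G-Q_{t-1})s.$$
Then $\Phi_0=0$, and $\Phi_t=\mathcal R_t$ whenever $r_t=0$. The next lemma is the last-step calculation of Forster [1999] with a changing regularizer.

**Lemma 2.** *If $\hat y_t=m_t$, then $\Phi_t-\Phi_{t-1}\le\Gamma_t$ for every label. If $y_t$ is a sign with mean $m_t$, then the mean of $\Phi_t-\Phi_{t-1}$ over $y_t$ is $\Gamma_t+(\hat y_t-m_t)^2$.*

*Proof.* By Sherman–Morrison, $Q_t=G-\hat\eta Gxx^\top G$. So $u_t=\hat\eta\xi$, $x^\top Q_tx=1-\hat\eta$, and
$$\Phi_t-\Phi_{t-1}=\hat y_t^2+2y_t(u_t-\hat y_t)+y_t^2(1-\hat\eta)-\hat\eta\xi^2+s^\top(G-Q_{t-1})s.$$
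Both claims follow from $\psi(u_t)=m_t^2+2|u_t-m_t|=2m_tu_t-m_t^2$. ∎

### 4.2 Averaging over the Covariate

The matrix $G$ does not depend on the labels. The following estimates are proved in Appendix A.

**Lemma 3.** *We have $\|G\|=O_*(1)$ and $\Pr(\|G\|>C)\le e^{-cd}$. Moreover,*
$$\frac{\operatorname{tr}G}d=\frac h\eta+O_*(d^{-1}),\qquad\frac{\operatorname{tr}G^2}d=\frac\kappa{\eta^2}+O_*(d^{-1/2}).$$

Since $s^\top Gs\le\sum_{i<t} y_i^2\le bd$, every adversary satisfies
$$s^\top G^js/d\le b\|G\|^{j-1}=O_*(1)\qquad\text{for each fixed }j\ge1.\tag{6}$$
Gaussian moment bounds also give $x^\top G^jx=\operatorname{tr}G^j/d+O_*(d^{-1/2})$.

**Lemma 4.** *For every adversary,*
$$\mathbb E\Gamma_t=h+\mathbb E\big[\Psi(\eta^2q_t)-\eta q_t+d\,(r_{t-1}-r_t)\,q_t\big]+O(1/d).$$

*Proof.* Let $\delta=r_{t-1}-r_t$, which is nonnegative and $O(1/d)$. Then $G-Q_{t-1}=\delta G^2-\delta^2G^2Q_{t-1}$. By (6), the last term of $\Gamma_t$ is $d\,\delta q_t+O_*(1/d)$.

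Write the other terms as $F(\gamma,\xi)$, where $\gamma=x^\top Gx=h/\eta+O_*(d^{-1/2})$. On $\gamma\ge0$, both $\partial_\gamma F$ and its Lipschitz constant in $\gamma$ are bounded by $C(1+\xi^2)$.

Let $e$ be a unit vector parallel to $Gs$, chosen arbitrarily if $Gs=0$. The past and $e^\top x$ together determine $\xi$, and
$$\mathbb E[\gamma\mid\text{past},e^\top x]=\frac{\operatorname{tr}G}d+\Big((e^\top x)^2-\frac1d\Big)e^\top Ge=\frac h\eta+O_*(1/d).$$
So in the Taylor expansion of $F$ about $\gamma=h/\eta$, both the linear term and the remainder have expectation $O(1/d)$. Finally, $\mathbb E[F(h/\eta,\xi)\mid\text{past}]=h+\Psi(\eta^2q_t)-\eta q_t$. ∎

### 4.3 The Trajectory of the Adversary

Put $\bar q_t=\|Q_ts_t\|^2/d$. Since $Q_ts_t=Gs+\hat\eta(y_t-\xi)Gx$, for either schedule and any adversary we have
$$d\,(\bar q_t-q_t)=2\hat\eta(y_t-\xi)\,x^\top G^2s+\hat\eta^2(y_t-\xi)^2\,x^\top G^2x=O_*(1).\tag{7}$$
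We analyze this update by the differential equation method [Wormald, 1995].

**Lemma 5.** *Against $A_T$, we have $\mathbb E\,(q_t-q(t/d))^2=O(1/d)$ for all $t\le T$.*

*Proof.* Let $\phi_t=s^\top G^3s/d$ and $p_t=p(\eta^2q_t)$. Expanding $Q_{t-1}^2$ about $G^2$ and using (4) and (6) gives
$$d\,(q_t-\bar q_{t-1})=2\big(\eta-\eta^2p(w)\big)\phi_t+O_*(1/d).\tag{8}$$

Now average (7) over $y_t$. At a cost of $O_*(d^{-1/2})$, replace $\hat\eta$ by $\eta$, $m_t$ by $\operatorname{clip}(\eta\xi)$, and $x^\top G^2x$ by $\kappa/\eta^2$. Given the past, $\xi$ and $x^\top G^2s$ are jointly Gaussian with covariance $\phi_t$. Integration by parts gives the conditional expectations
$$\mathbb E[\operatorname{clip}(\eta\xi)\,x^\top G^2s]=\eta p_t\phi_t,\qquad\mathbb E[\operatorname{clip}(\eta\xi)\,\xi]=\eta p_tq_t.$$
Adding (8), we obtain
$$d\;\mathbb E[\bar q_t-\bar q_{t-1}\mid\text{past}]=\kappa(1+q_t-2\eta p_tq_t)+2\eta^2\phi_t\big(p_t-p(w)\big)+O_*(d^{-1/2}).$$

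When $q_t=q$, the first term equals $\dot q$ by (4), and the second vanishes. Both $p(z)$ and $zp(z)$ are Lipschitz. Also, $\phi_t$ is $O_*(1)$ and is bounded by a constant outside an event of probability $e^{-cd}$. Therefore the error $e_t=\bar q_t-q(t/d)$ satisfies $e_t-e_{t-1}=D_t+M_t$, where
$$\|D_t\|_{L^2}\le \frac Cd\big(\|e_{t-1}\|_{L^2}+d^{-1/2}\big)$$
and the $M_t$ are martingale differences with $\|M_t\|_{L^2}\le C/d$. As $e_0=0$,
$$\|e_t\|_{L^2}\le Cd^{-1/2}+\frac Cd\sum_{i<t}\|e_i\|_{L^2}.$$
Gronwall's inequality gives $\|e_t\|_{L^2}=O(d^{-1/2})$, and (8) transfers this bound to $q_t$. ∎

*Proof of Theorem 1.* By (4), $d\,(r_{t-1}-r_t)=\eta-\eta^2p(w)+O(1/d)$. Lemma 4 becomes
$$\mathbb E\Gamma_t=h+\mathbb E\big[\Psi(\eta^2q_t)-p(w)\,\eta^2q_t\big]+O(1/d).$$
By the upper bound in (2), this is at most $h+\chi(w)+O(1/d)$ for every adversary. By the lower bound in (2) and Lemma 5, it equals $h+\chi(w)+O(1/d)$ against $A_T$. The function $h+\chi(w)$ is Lipschitz in $\tau$, so its values at $\tau=1/d,\dots,T/d$ sum to $d\,v(T/d)+O(1)$.

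Since $\Phi_T=\mathcal R_T$, the two parts of Lemma 2 give the two claims. Showing the learner all the covariates does not affect the second claim, because $y_t$ still has mean $m_t$ given those covariates and the earlier labels. ∎

## 5 The Price of the Horizon

**Theorem 2.** $\ \ln d-8\ln\ln d-O(1)\le\Delta_d\le\ln d+O(1)$.

Both bounds reflect the fact that there are about $\sqrt d$ distinguishable budgets.

*Proof of the upper bound.* Take a grid $T_1<\dots<T_K$ from the smallest to the largest allowed horizon, with gaps at most $\sqrt d$ and $K=O(\sqrt d)$. Let $S_i$ run (FWD) for horizon $T_i$ and then continue with the zero schedule. For labels and predictions in $[-1,1]$, the Aggregating Algorithm [Vovk, 2001] has loss at most that of each $S_i$ plus $2\ln K=\ln d+O(1)$, at all times.

Fix $T\in[T_i,T_{i+1}]$ and an adversary. The aggregate's predictions are functions of the data, so the resulting label process is a legal adversary for each $S_j$. Extend it beyond round $T$ by signs with the mean $m_t$ of the zero schedule. Let $\Gamma_t^0$ denote $\Gamma_t$ for that schedule, under which $\Phi_t=\mathcal R_t$. Theorem 1 and the two parts of Lemma 2 give
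$$\mathbb E\mathcal R_T(S_i)\le d\,v(T_i/d)+\sum_{T_i<t\le T}\mathbb E\Gamma_t^0+O(1),$$
$$\mathbb E\mathcal R_T(S_{i+1})\le d\,v(T_{i+1}/d)-\sum_{T<t\le T_{i+1}}\mathbb E\Gamma_t^0+O(1).$$

Under the zero schedule, $q_{t+1}=\bar q_t$. By (7) and Lemma 4, $\mathbb E\Gamma_t^0$ changes by $O(1/d)$ per round. It is therefore constant up to $O(d^{-1/2})$ between $T_i$ and $T_{i+1}$.

Write $T=\omega T_i+(1-\omega)T_{i+1}$, and average the two inequalities with weights $\omega$ and $1-\omega$. The two sums cancel up to $O(1)$. Since $v$ is smooth, what remains is $d\,v(T/d)+O(1)=V_{d,T}+O(1)$. The aggregate's expected regret exceeds this average by at most $2\ln K$. ∎

*Proof of the lower bound.* We use a redundancy–capacity argument, as in Merhav and Feder [1995]. Choose a nondegenerate closed subinterval of $[a,b]$ on which $\sigma(\alpha)\ne1$. Take horizons $T_1,\dots,T_M$ with $T_j/d$ in this interval, spaced $\lceil\sqrt d\ln^4d\rceil$ apart, so that $M\asymp\sqrt d/\ln^4d$. A superscript $j$ refers to the schedule for $T_j$.

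Let $n=\lfloor d/\ln^3d\rfloor$. Draw $J$ uniformly and play $A_{T_J}$. By Theorem 1, it suffices to show that every learner has
$$\sum_{t\le n}\mathbb E(\hat y_t-m_t^J)^2\ge2\ln M-O(1).\tag{9}$$

Call a probability *negligible* if it decays faster than every power of $d$. Appendix B shows that for $i\ne j$ and any adversary playing signs,
$$\sum_{t\le n}(u_t^i-u_t^j)^2\ge8\ln d\quad\text{except with negligible probability.}\tag{10}$$

Put $\beta=(\ln d)^{-1/2}$. For each schedule and $t\le n$, we have $|u_t|\le|\xi|$, and $\xi$ has conditional variance at most $t/(dr_t)=O(\ln^{-3}d)$. So all the $u_t^j$ lie in $[-\beta,\beta]$ except with negligible probability. Losing $o(1)$ in (9), we may therefore clip the predictions to $[-\beta,\beta]$ and redefine $m_t^j$ as $u_t^j$ clipped to that interval.

Let $L_j$ be the likelihood of the first $n$ labels under index $j$. Signs with means $m$ and $m'$ have Hellinger affinity at most $e^{-(m-m')^2/8}$. Under index $j$, it follows that
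$$\mathbb E\Big[\sqrt{L_i/L_j}\,\exp\Big(\tfrac18\sum_{t\le n}(m_t^i-m_t^j)^2\Big)\Big]\le1 .$$
With (10), this gives $\Pr(L_i\ge L_j)=O(1/d)$. Maximum likelihood thus recovers $J$ with error probability $O(M/d)$. By Fano's inequality, the mutual information between $J$ and the first $n$ rounds is at least $\ln M-O(1)$.

The learner's predictions, used as means, define a law for the data that does not depend on $J$. The average relative entropy to this law is at least the mutual information. Signs with means $m,m'\in[-\beta,\beta]$ have relative entropy at most $(m-m')^2/(2(1-\beta^2))$. By the chain rule, the sum in (9) is at least
$$2(1-\beta^2)(\ln M-O(1))=2\ln M-O(1).\qquad∎$$

## 6 Explicit Regret

The next theorem is proved in Appendix C.

**Theorem 3.** *As $\varepsilon\downarrow0$, we have $\sigma(1+\varepsilon)\sim\varepsilon$ and*
$$v(1+\varepsilon)=1+(1+o(1))\,\varepsilon^2\ln(1/\varepsilon).$$
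*As $\alpha\to\infty$, we have $\sigma(\alpha)\sim2\ln\alpha$ and*
$$v(\alpha)=\ln\alpha-\ln\ln\alpha+\tfrac12-\ln2+o(1).$$

So the limiting regret per dimension rises with slope one until $T=d$ and leaves that point with slope zero. For long games, it lies below the bound of Gaillard et al. [2019] by $\ln\ln\alpha+O(1)$.

We can now compare with the fixed-design theory. Let $V(x_1^T)$ be the value of the game in which both players see the whole design in advance. Appendix D proves the following.

**Proposition 1.** *Let $d\to\infty$ with $T/d\to\alpha$.*

1. *On sign labels, (MMS) has $\liminf\mathbb E\mathcal R_T/d\ge\ln\alpha-\ln\ln\alpha-o(1)$ as $\alpha\to\infty$.*
2. *For $\alpha=1+\varepsilon$, we have $\liminf\mathbb EV(x_1^T)/d\ge1+(\frac16-o(1))\varepsilon$ as $\varepsilon\downarrow0$.*

Thus, in long games, (MMS) pays at least $(\ln2-\frac12-o(1))d$ more than (FWD), although only (MMS) is given the future covariates. Near the interpolation threshold, revealing the design to both players helps the adversary by an amount linear in $d$.

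## 7 Conclusion

Minimax play can still be computed forward from a budget when the box constraints fail. For high-dimensional Gaussian covariates, the budget is a scalar, the probability of clipping enters the rate at which it is spent, and the expected overshoot enters the regret. Knowing the right budget is worth about $\ln d$.

Our proofs use Gaussian covariates with known covariance, and the constants are uniform only for $T/d$ in compact subsets of $(1,\infty)$. We leave open the $\ln\ln d$ gap in Theorem 2 and the limit of $\mathbb EV(x_1^T)/d$.

## A Resolvent Estimates

The appendices use three published facts about standard Gaussian arrays.

- **(G1)** A $d\times(d+m)$ matrix $X$ with $m\ge4$ satisfies $\Pr\big(\|X^\dagger\|\ge ez\sqrt{d+m}/(m+1)\big)\le z^{-m}$ for $z\ge1$ [Halko et al., 2011, Proposition 10.4].
- **(G2)** For smooth $f$ and $k\ge1$, we have $\|f-\mathbb Ef\|_{L^k}\le C_k\big\|\,\|\nabla f\|\,\big\|_{L^k}$, with $C_k$ independent of the dimension [Pisier, 1986].
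- **(G3)** The singular values of an $m\times k$ matrix with $m\ge k$ lie within $\sqrt k+z$ of $\sqrt m$ with probability at least $1-2e^{-z^2/2}$ [Davidson and Szarek, 2001].

*Proof of Lemma 3.* Let $a'=(1+a)/2$. For $t\le a'd$, compactness gives $r_t\ge c>0$. For $t>a'd$, apply (G1). This proves both norm bounds. They remain valid if one covariate is deleted or the ridge is increased.

Fix a positive $r\in[r_t,r_t+1]$ and put $G_r=(\Pi_{t-1}+rI)^{-1}$. As a function of the standardized covariates, $f=\operatorname{tr}G_r$ satisfies
$$\|\nabla f\|^2=\tfrac4d\operatorname{tr}(G_r^4\Pi_{t-1})\le4\|G_r\|^3.$$
By (G2), $f/d=\bar g+O_*(1/d)$, where $\bar g=\mathbb Ef/d$.

Let $G_{r,i}$ omit $x_i$, and put $\gamma_i=x_i^\top G_{r,i}x_i$. Taking the trace of $G_r(\Pi_{t-1}+rI)=I$ gives
$$d=rf+\sum_{i<t}\frac{\gamma_i}{1+\gamma_i}.$$
Since $0\le\operatorname{tr}G_{r,i}-f\le\|G_{r,i}\|$, each $\gamma_i$ has mean $\bar g+O(1/d)$ and variance $O(1/d)$. Hence
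$$r\bar g+\frac{\tau\bar g}{1+\bar g}=1+O(1/d).$$
On bounded sets, the derivative of the left side in $\bar g$ is bounded below, because $r\ge c$ or $\tau\ge a'$. Thus $f/d=g(r)+O_*(1/d)$, where $g(r)$ is the positive root of the equation without its error term. The case $r=0$ follows by taking a limit.

Substitution and implicit differentiation give $g(r_t)=h/\eta$, $g'(r_t)=-\kappa/\eta^2$ and $g''=O(1)$. This proves the first trace estimate. For the second, take the difference quotient between $r_t$ and $r_t+d^{-1/2}$, using $\partial_rf=-\operatorname{tr}G_r^2$ and $|\partial_r^2f|\le2d\|G\|^3$. ∎

## B Separation of the Budgets

*Proof of (10).* Fix $i\ne j$ and $n/2<t\le n$. Write $r=r_t^i$ and $r'=r_t^j$, with corresponding matrices $G$ and $G'$. The remaining budget is smooth in $(\tau,\sigma)$ and equals $\sigma$ at $\tau=0$. By Lemma 1 and the choice of horizons,
$$|r-r'|\ge c\,d^{-1/2}\ln^4d,\qquad|rr'-1|\ge c.$$
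The identity $G-G'=(r'-r)GG'$ gives
$$\frac{u_t^i-u_t^j}{r'-r}=\frac{x^\top GG's}{1+x^\top Gx}-\frac{(x^\top G's)(x^\top GG'x)}{(1+x^\top Gx)(1+x^\top G'x)}.$$

Call the past *good* if the $t-1$ nonzero eigenvalues of $\Pi_{t-1}$ lie within $C\sqrt{n/d}$ of one. By (G3), all these pasts are good except with negligible probability.

Condition on a good past. Then $\nu^2:=\|s\|^2/d\ge n/(3d)$, and $Z=x^\top s/\nu$ is standard normal. Since $s$ lies in the range of $\Pi_{t-1}$,
$$\frac{x^\top G's}\nu=\frac Z{1+r'}+o_P(1),\qquad\frac{x^\top GG's}\nu=\frac Z{(1+r)(1+r')}+o_P(1).$$
All but $o(d)$ eigenvalues of $\Pi_{t-1}$ vanish. So $x^\top Gx$, $x^\top G'x$ and $x^\top GG'x$ equal $1/r$, $1/r'$ and $1/(rr')$, up to $o_P(1)$. Uniformly over good pasts, we obtain
$$u_t^i-u_t^j=(r'-r)\,\nu\left(\frac{rr'-1}{(1+r)^2(1+r')^2}\,Z+o_P(1)\right).$$

Hence $(u_t^i-u_t^j)^2\ge cn\,d^{-2}\ln^8d$ with conditional probability at least $1/2$. Apply Azuma's inequality, counting rounds with bad pasts as successes. Except with negligible probability, the bound holds in at least $n/8$ rounds. The sum in (10) is then at least $c'\ln^2d\ge8\ln d$. ∎

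## C Proof of Theorem 3

All integrals below are over $\tau\in[0,\alpha]$.

**Near the threshold.** Let $\alpha=1+\varepsilon$. Since $\eta(\alpha)=\varepsilon/\alpha$ and $0\le\dot\eta\le\eta$, we have $c\varepsilon\le\eta\le\varepsilon$. The bound $1-\tau h^2\ge\max(\eta,1-\tau)$ gives $\int\kappa=O(\ln(1/\varepsilon))$. By (3), $\eta\sim\varepsilon$ uniformly in $\tau$, and in particular $\sigma\sim\varepsilon$.

It follows that $1-\tau h^2\sim\alpha-\tau+\varepsilon$ uniformly, so
$$\int\kappa\sim\int\tau\kappa\sim\ln(1/\varepsilon).$$
By (3) again, $w\le\varepsilon^2\exp(\int\kappa)=\varepsilon^{1-o(1)}$. Thus $p(w)\to1$ and $\chi(w)\le\mathbb EU^6=15w^3=o(\varepsilon^2)$. Integration by parts finishes the calculation:
$$\int h=1+\int\tau\kappa\eta^2p(w)=1+(1+o(1))\,\varepsilon^2\ln(1/\varepsilon).$$

**Long games.** Let $\alpha\to\infty$, so that $h_0=h(0)\to0$. By (5), $w=(1+O(h_0))(h_0-h)$. Put $\bar p=1-p(w)$. As $w\to0$, Gaussian tail estimates give
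$$\bar p=e^{-(1+o(1))/(2w)},\qquad \chi(w)\sim w\bar p.$$
Let $H=\int h$ and $L=\int\bar p$. Integrating $-\dot r=\eta(h+\eta\bar p)$ gives
$$h_0(H+L)\to1.\tag{11}$$

Since $\tau h^2\le h$, we have $-\dot h/h=h\,(1+O(h+\bar p))$. Here $\int h^2=O(h_0)$, because $-\dot h\ge h^2/2$, and $\int h\bar p\le H\max\bar p=o(1)$. Therefore
$$H=\ln(\alpha h_0)+o(1).$$

Next, $L\le\alpha e^{-(1+o(1))/(2h_0)}$. If $h_0\ln\alpha\le\frac12-\delta$ along a subsequence, for a fixed $\delta>0$, then $L\to0$ and eventually $h_0H\le\frac12$. This contradicts (11), so $\liminf h_0\ln\alpha\ge\frac12$.

For $\tau\ge\sqrt\alpha$, we then have $h\le1/\tau=o(h_0)$ and $w\sim h_0$. Hence $L\ge\frac\alpha2e^{-(1+o(1))/(2h_0)}$. As $L=O(1/h_0)$, we conclude that $h_0\ln\alpha\to\frac12$. This gives
$$\sigma\sim2\ln\alpha,\qquad H=\ln\alpha-\ln\ln\alpha-\ln2+o(1),$$
and (11) gives $h_0L\to\frac12$. The times $\tau\le\sqrt\alpha$ contribute $o(1)$ to $L$, so $\int\chi(w)=h_0L+o(1)\to\frac12$. ∎

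## D Proof of Proposition 1

**Part 1.** By (1), the regret on sign labels is $\mu d$, where $\mu=\frac1d\sum_t\ell_t\ge0$. The recursion gives $\det P_{t-1}=(1+\ell_t)\det P_t$. Also, (1) gives $\operatorname{tr}P_0^{-1}\le\mu d\max_t\|x_t\|^2$. By the AM–GM inequality,
$$\mu\ge\frac1d\ln\frac{\det\Pi_T}{\det P_0^{-1}}\ge\ln\frac{\lambda_{\min}(\Pi_T)}{\mu\max_t\|x_t\|^2}.$$
By (G3), $\mu e^\mu\ge(\sqrt\alpha-1)^2-o(1)$ with probability tending to one. Solving for $\mu$ proves the claim.

**Part 2.** Let $k=T-d$. The fixed-design game depends only on the orthogonal complement of the column space of the $T\times d$ design matrix. This is a uniformly random $k$-dimensional subspace of $\mathbb R^T$. Realize it as the column space of a matrix $W$ with independent rows $n_t\sim N(0,I_k/T)$. The comparator's loss is at most $T$, and it is also at most $\|W^\top y\|^2/\lambda_{\min}(W^\top W)$. By (G3), this eigenvalue is $1-O(\sqrt\varepsilon)$ except with probability $2e^{-ck}$.

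Let the adversary play fair signs for $t\le T/2$, and put $z=\sum_{t\le T/2}y_tn_t$. Afterwards, it plays conditionally independent signs with means $-\operatorname{clip}(\frac23n_t^\top z)$. Since $\mathbb E\|z\|^2=k/2+O(1)$, every learner has expected loss at least $T-k/9-O(1)$.

Given $z$, the later vectors $y_tn_t$ are independent, with second moment $k/T$ and mean $-\frac2{3T}p_zz$, where $p_z=p(4\|z\|^2/(9T))$. Letting $d\to\infty$ and then $\varepsilon\downarrow0$, we have $p_z\to1$ in probability, so
$$\mathbb E\|W^\top y\|^2\le\mathbb E\big[(1-p_z/3)^2\|z\|^2\big]+\frac k2+O(1)=\Big(\frac{13}{18}+o(1)\Big)k.$$
The expected regret is therefore at least $T-(\frac19+\frac{13}{18}+o(1))k=d+(\frac16-o(1))k$. ∎
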